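\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dBM}{d_{\mathrm{BM}}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sgn}{sgn}

\title{Every rational polytope is a face of a local minimizer\\ of the symmetric Mahler volume}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a universality theorem for the local minimizers of the Mahler volume $M(K)=|K||K^\circ|$ among origin-symmetric convex bodies. Every polytope with rational vertices is affinely isomorphic to a face of a local minimizer of higher dimension. Every symmetric polytope with rational vertices is, up to a linear map, both a central section and a projection of a local minimizer. The minimizers are explicit sections of cubes. They are not global minimizers, and near each of them $M$ grows at least linearly with the Banach--Mazur distance.

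The proof rests on a necessary and sufficient condition for such linear growth at a polytope. The same condition shows that the $4$-dimensional cube with two opposite corners cut off, $\{x\in[-1,1]^4:|x_1+x_2+x_3+x_4|\le2\}$, is a local minimizer, with Mahler volume $11>32/3$. It follows that there are non-global local minimizers in every dimension $n\ge4$.

\medskip
{\it Keywords:} Mahler volume, shape optimization, local minimizers, sections of the cube, universality.
\end{abstract}

\section{Introduction and results}

What does local minimality for the Mahler volume say about the shape of a symmetric convex body? We show that, if the dimension is left free, it excludes no rational polytope as a face and no symmetric rational polytope as a section. We also show that local and global minimality already differ in dimension four.

\medskip
\noindent{\bf Notation:}
\medskip

A convex body $K\subset\R^n$ is a compact convex set with nonempty interior, and it is symmetric if $K=-K$. For such a body we write
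$$K^\circ=\{y:\ \langle x,y\rangle\le1\text{ for all }x\in K\},\qquad M(K)=|K||K^\circ|.$$
We denote by $\|\cdot\|_K$ the norm with unit ball $K$, by $h_K=\|\cdot\|_{K^\circ}$ the support function, and by $Q^n$ the cube $[-1,1]^n$. The Banach--Mazur distance $\dBM(K,P)$ is the least $\lambda$ such that $P\subset TK\subset\lambda P$ for some linear map $T$. A polytope is rational if its vertices have rational coordinates, and a subspace is rational if it is spanned by rational vectors.

We call a symmetric convex body $P$ a {\it sharp local minimizer} if there are $c,\eps>0$ such that
\begin{equation}\label{eq:sharp}
M(K)\ge M(P)\big(1+c\,(\dBM(K,P)-1)\big)
\end{equation}
for every symmetric convex body $K$ with $\dBM(K,P)\le1+\eps$. Such a body minimizes $M$ among the symmetric bodies in a Hausdorff neighborhood, uniquely up to linear maps.

\medskip
\noindent{\bf Global minimizers:}
\medskip

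Mahler conjectured that $M(K)\ge M(Q^n)=4^n/n!$. This value is shared by the Hanner polytopes, which are built from segments by products and polarity. The inequality was proved by Mahler for $n=2$ and by Iriyeh and Shibata \cite{IS} for $n=3$; see also \cite{CLXX}. A proof in all dimensions, with equality only for linear images of Hanner polytopes, is announced in the preprint \cite{OA}. We use none of these results.

\medskip
\noindent{\bf Local minimizers:}
\medskip

Nazarov, Petrov, Ryabogin and Zvavitch \cite{NPRZ} proved that the cube is a sharp local minimizer, and Kim \cite{Kim} extended this to all Hanner polytopes. These are the only symmetric local minimizers that we have found in the literature; see the survey \cite{FMZ}. Their faces are very special: the two-dimensional ones are triangles and parallelograms.

Several necessary conditions are also known. The Gauss curvature of a local minimizer vanishes wherever it exists \cite{RSW}, and in the plane the only symmetric local minimizers are the parallelograms \cite{BMMR}. Harrell, Henrot and Lamboley \cite{HHL} derived results of both kinds from a concavity property of $M$, and asked for a version of this property that holds for non-smooth bodies in any dimension. More recently, Guberman \cite{Gu} obtained a combinatorial restriction on the facets of polytopal local minimizers. For the opposite problem local arguments give the full answer, since every local maximizer is an ellipsoid \cite{MR}.

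Our main result limits what any local argument can prove about minimizers.

\begin{theorem}\label{th:univ}
\begin{enumerate}
\item[(i)] Every rational polytope, symmetric or not, is affinely isomorphic to a face of a symmetric polytope which is a sharp local minimizer.
\item[(ii)] Let $K\subset\R^d$ be a symmetric rational polytope of dimension $d$. There are an integer $n$, a polytope $P\subset\R^n$ which is a sharp local minimizer, and a subspace $V\subset\R^n$, such that $P\cap V$ is linearly isomorphic to $K$ and equals the orthogonal projection of $P$ on $V$. Moreover $\dBM(P,K\times Q^{n-d})\le5$.
\end{enumerate}
\end{theorem}

Since symmetric rational polytopes are dense among symmetric convex bodies, we obtain:

\begin{corollary}
Let $X$ be a finite-dimensional normed space and $\eps>0$. Then $X$ is $(1+\eps)$-isomorphic to the range of a norm-one projection in a finite-dimensional space whose unit ball is a sharp local minimizer.
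\end{corollary}

The minimizers are explicit. For a subspace $E\subset\R^m$ and an integer $N$, consider the polytope of $m\times N$ matrices
$$P_N(E)=\big\{x\in[-1,1]^{m\times N}:\ \text{the vector of row sums of $x$ belongs to }E\big\},$$
viewed as a convex body in its linear span.

\begin{theorem}\label{th:sections}
Let $E\subset\R^m$ be a rational subspace of codimension $r$, with $1\le r\le m-1$. For every sufficiently large even $N$, the polytope $P_N(E)$, of dimension $n=mN-r$, is a sharp local minimizer. Furthermore, as $N\to\infty$ through even integers,
$$\frac{M(P_N(E))}{M(Q^n)}\longrightarrow\Big(\frac{2\sqrt3}{\pi}\Big)^r>1.$$
\end{theorem}

A section of the $5$-dimensional cube already gives a non-global local minimizer.

\begin{theorem}\label{th:four}
The polytope $P_*=\{x\in Q^4:\ |x_1+x_2+x_3+x_4|\le2\}$ is a sharp local minimizer, and $M(P_*)=11$. For every $n\ge4$, the product $P_*\times Q^{n-4}$ is a sharp local minimizer with Mahler volume $\frac{33}{32}\,M(Q^n)$.
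\end{theorem}

\begin{remark}
The competitors in \eqref{eq:sharp} are all symmetric convex bodies, not only polytopes. We make no claim about the nonsymmetric Mahler volume. In Theorem \ref{th:univ} the dimension of the minimizer depends on the given polytope, and we do not estimate it. No polytope of dimension less than four is a non-global sharp local minimizer; see Remark \ref{rem:three}.
\end{remark}

Let us describe the mechanism. The Mahler volume is not differentiable at a polytope. Its one-sided first variation is a {\it convex}, positively homogeneous function $\Phi$ of finitely many parameters, one for each incident pair formed by a vertex and a facet. Sharp local minimality is equivalent to the positivity of $\Phi$ modulo linear maps (Theorem \ref{th:crit}). When this holds, second-order concavity plays no role.

For $P_N(E)$ there are two kinds of deformations to exclude. The first kind bends the facets. It is unfavorable because the row sums are asymptotically Gaussian both on the facets and on the vertices, with a variance three times larger on the vertices. The second kind tilts the subspace $E$. Since the Gaussian limit is invariant under rotations, the smooth part of this variation is $o(N^{-1/2})$, whereas the lattice points of $E$ create a convex corner of size $N^{-1/2}$.

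Some of the ingredients come from earlier work. Comparing a body and its polar with a polytope through points that are dual to first order is the idea of \cite{NPRZ,Kim}. The integrals that make up $\Phi$ are support functions of the secondary polytopes of Gelfand, Kapranov and Zelevinsky \cite[Chapter 7]{GKZ}, and formula \eqref{eq:fiber} describes a vertex of a fiber polytope in the sense of \cite{BS}. Karasev \cite{Ka} proved Mahler's inequality for hyperplane sections of cubes. The polytope $P_*$ was used by Sanyal, Werner and Ziegler \cite{SWZ} to refute a conjecture of Kalai on flag vectors. Finally, Theorem \ref{th:univ}(i) has the same form as the universality theorem of Adiprasito and Padrol \cite{AP} for projectively unique polytopes, although the constructions are unrelated.

Section \ref{sect:var} establishes the criterion. Section \ref{sect:high} proves Theorems \ref{th:sections} and \ref{th:univ}. Section \ref{sect:four}, which depends only on Section \ref{sect:var}, proves Theorem \ref{th:four}.

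\section{The case of a general polytope}\label{sect:var}

\subsection{A finite-dimensional formulation of the first variation}

Let $P\subset\R^n$, $n\ge2$, be a symmetric polytope with nonempty interior. The letters $v$ and $u$ denote vertices of $P$ and of $P^\circ$, and
$$F_u=\{x\in P:\langle x,u\rangle=1\},\qquad G_v=\{y\in P^\circ:\langle v,y\rangle=1\}$$
are the corresponding facets. Let $\mu$ be the cone probability measure on $\partial P$, given by $\mu(U)=|[0,1]U|/|P|$, and let $\nu$ be the one on $\partial P^\circ$. For every symmetric convex body $K$,
\begin{equation}\label{eq:polar}
\frac{M(K)}{M(P)}=\int\|x\|_K^{-n}\,d\mu(x)\int h_K(y)^{-n}\,d\nu(y).
\end{equation}

A {\it speed} is a real function $f$ on the set of pairs $(v,u)$ with $\langle v,u\rangle=1$, such that $f(-v,-u)=f(v,u)$. We define its concave envelope on each facet of $P$ and its convex envelope on each facet of $P^\circ$:
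\begin{align*}
f^+(x)&=\max\Big\{\sum_{v\in F_u}\lambda_vf(v,u):\ \lambda_v\ge0,\ \sum_{v\in F_u}\lambda_vv=x\Big\},\qquad x\in F_u,\\
f^-(y)&=\min\Big\{\sum_{u\in G_v}\lambda_uf(v,u):\ \lambda_u\ge0,\ \sum_{u\in G_v}\lambda_uu=y\Big\},\qquad y\in G_v.
\end{align*}
Thus any piecewise affine interpolant of $f$, on a subdivision of the facet without new vertices, lies below $f^+$ on $F_u$ and above $f^-$ on $G_v$. We set
$$\Phi(f)=\int f^+\,d\mu-\int f^-\,d\nu .$$
The function $\Phi$ is convex and positively homogeneous.

A speed is {\it trivial} if $f(v,u)=\langle Av,u\rangle$ for a linear map $A$ of $\R^n$. In this case both integrals equal $\frac1n\operatorname{tr}A$, by the divergence theorem. Hence $\Phi$ vanishes on trivial speeds, and adding a trivial speed to $f$ does not change $\Phi(f)$.

\subsection{The criterion}

\begin{theorem}\label{th:crit}
The polytope $P$ is a sharp local minimizer if and only if $\Phi(f)>0$ for every nontrivial speed $f$.
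\end{theorem}

\begin{proof}
{\bf $\bullet$ The condition is sufficient.} Assume that it holds and that \eqref{eq:sharp} fails for every $c$ and $\eps$. Then there are symmetric bodies $K_j$ and positive numbers $\delta_j\to0$ with
$$\dBM(K_j,P)=1+\delta_j,\qquad P\subset K_j\subset(1+\delta_j)P,\qquad M(K_j)\le M(P)(1+o(\delta_j)).$$
Define
$$a_j=\frac{1-\|\cdot\|_{K_j}}{\delta_j}\ \text{ on }\partial P,\qquad b_j=\frac{h_{K_j}-1}{\delta_j}\ \text{ on }\partial P^\circ,$$
$$f_j(v,u)=\frac1{\delta_j}\max\big\{\langle x,u\rangle-1:\ x\in K_j,\ |x-v|\le\sqrt{\delta_j}\big\}.$$
All three take values in $[0,1]$, and $f_j$ is a speed. On each facet, $a_j$ is concave and $b_j$ is convex. Along a subsequence, $f_j\to f$, and $a_j\to a$, $b_j\to b$ locally uniformly in the relative interiors of the facets. We claim that
\begin{equation}\label{eq:ab}
b\le f^-,\qquad a\ge f^+ .
\end{equation}

Fix $y$ in the relative interior of $G_v$. There is $c_y>0$ such that $\langle x,y\rangle\le1-c_y|x-v|$ on $P$. Hence a maximizer $x_j$ of $\langle\cdot,y\rangle$ on $K_j$ satisfies $|x_j-v|=O(\delta_j)$. For large $j$ this gives $\langle x_j,u\rangle\le1+\delta_jf_j(v,u)$ at every vertex $u$ of $G_v$. Taking convex combinations, $b_j(y)\le f_j^-(y)$.

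Now fix $x$ in the relative interior of $F_u$, and choose $z_j\in K_j^\circ$ with $\langle x,z_j\rangle=\|x\|_{K_j}$. In the same way, $|z_j-u|=O(\delta_j)$. If $v$ is a vertex of $F_u$ and $x'$ realizes the maximum in $f_j(v,u)$, then
$$1\ge\langle x',z_j\rangle=\delta_jf_j(v,u)+\langle v,z_j\rangle+\langle x'-v,z_j-u\rangle,$$
and the last term is $O(\delta_j^{3/2})$. Taking convex combinations of the vertices $v$ gives $a_j(x)\ge f_j^+(x)-O(\sqrt{\delta_j})$. This proves \eqref{eq:ab}.

By \eqref{eq:polar} and dominated convergence,
$$0\ge\lim_j\frac1{n\delta_j}\log\frac{M(K_j)}{M(P)}=\int a\,d\mu-\int b\,d\nu\ge\Phi(f)\ge0.$$
Therefore $f(v,u)=\langle Av,u\rangle$ for some $A$, and equality holds in \eqref{eq:ab}. That is, $a(x)=\langle Ax,u\rangle$ on $F_u$ and $b(y)=\langle Av,y\rangle$ on $G_v$.

Put $K_j'=(I+\delta_jA)^{-1}K_j$. For $x$ in a compact subset of the relative interior of $F_u$, we can write $(I+\delta_jA)x=(1+\delta_j\langle Ax,u\rangle)x'$ with $x'\in F_u$ and $|x'-x|=O(\delta_j)$. So, uniformly on this compact set,
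$$\|x\|_{K_j'}=(1+\delta_j\langle Ax,u\rangle)(1-\delta_ja_j(x'))=1+o(\delta_j).$$
If $x_0$ is the centroid of $F_u$, it follows that
$$\|x\|_{K_j'}\ge2\big\|\tfrac12(x+x_0)\big\|_{K_j'}-\|x_0\|_{K_j'}=1+o(\delta_j)$$
uniformly on the whole of $F_u$. Hence $K_j'\subset(1+o(\delta_j))P$. The same argument, applied to $h_{K'_j}(y)=h_{K_j}((I+\delta_jA^{T})^{-1}y)$, gives $(K_j')^\circ\subset(1+o(\delta_j))P^\circ$. Thus $\dBM(K_j,P)=1+o(\delta_j)$, a contradiction.

\smallskip
\noindent{\bf $\bullet$ The condition is necessary.} Let $f$ be a speed. Write $f^-=\max_{\xi\in X_v}\langle\xi,\cdot\rangle$ on $G_v$ and $f^+=\min_{\eta\in Y_u}\langle\cdot,\eta\rangle$ on $F_u$, with finite sets $X_v=-X_{-v}$ and $Y_u$. For small $t>0$ let $K_t$ be the convex hull of all points $v+t\xi$ with $\xi\in X_v$. Then $h_{K_t}\ge1+tf^-$ on $G_v$.

If $\langle v,u\rangle=1$, then $\langle\xi,u\rangle\le f(v,u)\le\langle v,\eta\rangle$ for $\xi\in X_v$ and $\eta\in Y_u$. So $\langle v+t\xi,u-t\eta\rangle\le1+O(t^2)$ for all pairs $(v,u)$, incident or not, and $\|\cdot\|_{K_t}\ge1-tf^+-O(t^2)$ on $F_u$. By \eqref{eq:polar},
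$$M(K_t)\le M(P)\big(1+nt\,\Phi(f)+O(t^2)\big).$$

Suppose that $P$ is sharp and $\Phi(f)\le0$. Then $K_t$ is within Hausdorff distance $O(t^2)$ of a linear image $T_tP$, and each vertex of $P$ is within $O(t)$ of a vertex of $T_tP$. After extracting a sequence and composing with a symmetry of $P$, we have $T_t=I+tA+o(t)$. Comparing the support functions of $K_t$ and $T_tP$ in the relative interior of $G_v$ gives $f^-=\langle Av,\cdot\rangle$ there. Hence $f$ is trivial.
\end{proof}

\subsection{Symmetry and rigidity}

We call $P$ {\it rigid} if every speed for which $f^+$ and $f^-$ are affine on all facets is trivial. A linear symmetry $\gamma$ of $P$ acts on speeds through $(v,u)\mapsto(\gamma v,\gamma^{-T}u)$, and this action preserves $\Phi$.

\begin{lemma}\label{lem:sym}
Let $\Gamma$ be a group of linear symmetries of a rigid polytope $P$. If $\Phi>0$ on the nontrivial $\Gamma$-invariant speeds, then $\Phi>0$ on all nontrivial speeds.
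\end{lemma}

\begin{proof}
Let $\Phi(f)\le0$. By convexity the average $\bar f$ of $f$ over $\Gamma$ satisfies $\Phi(\bar f)\le0$, so it is trivial. Subtracting it, we may assume $\sum_\gamma\gamma f=0$. Then $\sum_\gamma(\gamma f)^+\ge0$ and $\sum_\gamma(\gamma f)^-\le0$, while the difference of their integrals is $|\Gamma|\Phi(f)\le0$. So both sums vanish on every facet. If a sum of concave functions, or of convex functions, is affine, then each term is affine. Thus $f^+$ and $f^-$ are affine on the facets, and $f$ is trivial.
\end{proof}

\begin{lemma}\label{lem:rigid}
Let $H\subset\R^k$ be a subspace spanned by vectors of $\{-1,1\}^k$. Assume that the $2k$ equations $x_j=\pm1$ define distinct facets of $P=Q^k\cap H$. Then $P$ is rigid.
\end{lemma}

\begin{proof}
The vertices of $P^\circ\subset H$ are the orthogonal projections $\pm u_j$ of $\pm e_j$. If $f^+$ is affine on the facets, then by evenness there is a linear map $T:H\to\R^k$ with $f(v,\pm u_j)=\pm(Tv)_j$.

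Let $v\in H\cap\{-1,1\}^k$. It is a vertex of $P$, and $G_v$ has the $k$ vertices $v_ju_j$. If $f^-=\langle\xi,\cdot\rangle$ on $G_v$ with $\xi\in H$, then $\xi_j=(Tv)_j$ for all $j$, so $Tv\in H$. Such vectors $v$ span $H$. Hence $T(H)\subset H$ and $f(v,u)=\langle Tv,u\rangle$ is trivial.
\end{proof}

\section{The high-dimensional case}\label{sect:high}

In this section $E\subset\R^m$ is as in Theorem \ref{th:sections}, $d=m-r$ is its dimension, and $N=2L$ is large. The positive constants $c,C$ depend only on $E$. We write $\cN_t$ for the centered Gaussian probability measure on $E$ with variance $t$ in every direction. To {\it rescale} a measure on $E$ is to take its image under $s\mapsto s/\sqrt N$.

For $x\in\R^{m\times N}$ put $s_i(x)=\frac12\sum_jx_{ij}$. Let
$$H=\{x:s(x)\in E\},\qquad P=P_N(E)=[-1,1]^{m\times N}\cap H,\qquad n=\dim H=mN-r.$$
The space $H^\perp$ consists of the matrices whose columns are all equal to one vector of $E^\perp$.

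The equations $x_{ij}=\pm1$ define distinct facets of $P$. To see this, consider the matrix with $x_{ij}=1$, the other entries of row $i$ equal to $-1/(N-1)$, and zeros elsewhere. We denote the corresponding vertices of $P^\circ$ by $\pm u_{ij}$. Let $\Gamma$ be the group generated by $-I$ and by the permutations of the entries within each row.

\subsection{A formulation in terms of row sums}

Fix an $m\times d$ matrix whose columns form an orthonormal basis of $E$. For a set $B$ of $d$ rows, let $\Delta_B$ be the absolute value of the corresponding minor, so that $\sum_B\Delta_B^2=1$. We call $B$ a {\it basis} if $\Delta_B>0$. In this case
$$\Lambda_B=\{s\in E:\ s_i\in\Z\text{ for }i\in B\}$$
is a lattice in $E$ of covolume $1/\Delta_B$. Since $E$ is rational, $\Lambda=E\cap\Z^m$ has finite index in each $\Lambda_B$. We set
$$\cS=[-L,L]^m\cap\bigcup_B\Lambda_B,\qquad \cS_i=\{s\in\cS:\ s_i\ge1-L\}.$$

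Call an entry {\it free} if it lies in $(-1,1)$. A point of $P$ is a vertex exactly when no nonzero element of $H$ is supported on its free entries. This means that each row has at most one free entry, and that the rows without free entry contain a basis.

So the {\it type} $s(v)$ of a vertex belongs to $\cS$. Each $s\in\cS$ is the type of exactly one vertex $v(s)$ with nonincreasing rows, and the other vertices of this type are obtained by permutations within the rows. Row $i$ of $v(s)$ has $L+\lfloor s_i\rfloor$ entries equal to $1$. Consequently a $\Gamma$-invariant speed is the same thing as a family of arbitrary functions $f_i:\cS_i\to\R$, $1\le i\le m$, through
$$f(v,u_{ij})=f(-v,-u_{ij})=f_i(s(v)).$$

\medskip
\noindent{\bf $\bullet$ The measure $\mu$.} Let $\varphi_k$ be the density of a sum of $k$ independent variables uniform on $[-\frac12,\frac12]$, and put $\Psi(s)=\prod_{i=1}^m\varphi_N(s_i)$. By the local limit theorem \cite[XV.5]{Fe}, $\sqrt k\,\varphi_k(\sqrt k\,z)\to\sqrt{6/\pi}\,e^{-6z^2}$ uniformly. We also have
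\begin{equation}\label{eq:phi}
\varphi_k(t)\le Ck^{-1/2}e^{-5t^2/k}.
\end{equation}
Indeed, $\sinh(\lambda/2)/(\lambda/2)\le e^{\lambda^2/24}$ gives $\int_t^\infty\varphi_k\le e^{-6t^2/k}$ for $t\ge0$. Since $\varphi_k$ is even and nonincreasing on $\R_+$, we get $\varphi_k(t)\le k^{-1/2}e^{-6(t-\sqrt k)^2/k}$ for $t\ge\sqrt k$. Smaller values of $t$ are covered by the local limit theorem. In particular,
\begin{equation}\label{eq:intPsi}
\int_E\Psi\sim\Big(\frac6{\pi N}\Big)^{r/2}.
\end{equation}

Let $F_i$ be the facet $\{x_{i1}=1\}$, and let $\mu_i$ be the restriction of $2N\mu$ to $F_i$. For an invariant speed, $\int f^+d\mu=\sum_i\int f^+d\mu_i$. Put $\tau=N^{-m-1}$. We call $x\in F_i$ {\it regular} if
$$\sum_j|x_{kj}|\le\tfrac35N\ \text{ for all }k,\qquad |x_{kj}|\le1-2\tau\ \text{ for all }(k,j)\ne(i,1).$$

\begin{lemma}\label{lem:primal}
We have $|P|\sim2^n(6/\pi)^{r/2}$. The image $\pi_i$ of $\mu_i$ under $x\mapsto s(x)$ has the density
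\begin{equation}\label{eq:pi}
\frac{N}{n\int_E\Psi}\ \varphi_{N-1}(s_i-\tfrac12)\prod_{k\ne i}\varphi_N(s_k)\ \le\ CN^{-d/2}e^{-5|s|^2/N}
\end{equation}
on $E$, and after rescaling it converges weakly to $\frac1m\cN_{1/12}$. The points that are not regular have $\mu_i$-measure at most $CN^{-m}$.
\end{lemma}

\begin{proof}
If $X$ is uniform in the cube, then $s(X)$ has density $\Psi$. The projection of $X$ on $H^\perp$ is, up to an isometry, $2N^{-1/2}$ times the projection of $s(X)$ on $E^\perp$. Its density at $0$ is $2^{-mN}|P|$. Hence $|P|=2^nN^{r/2}\int_E\Psi$. More precisely, $s$ maps the volume on $P$ to the measure $2^nN^{r/2}\Psi\,ds$ on $E$.

Relax the constraint $x_{i1}\le1$ to $x_{i1}\le1+h$. To first order in $h$, this adds to $P$ a layer over $F_i$ with volume element $nh|P|\,d\mu$, and it adds $\frac h2\varphi_{N-1}(s_i-\frac12)$ to the factor $\varphi_N(s_i)$ of $\Psi$. This gives the density in \eqref{eq:pi}. The bound and the limits follow from \eqref{eq:phi}, \eqref{eq:intPsi} and the local limit theorem.

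Finally, select at most $L$ entries in each row, other than $x_{i1}$. Their joint distribution under $\mu_i$ has, with respect to the uniform probability, a density of the form
$$\frac{N}{n\int_E\Psi}\int_E\prod_k\varphi_{N_k}(s_k-t_k)\,ds,\qquad L-1\le N_k\le N,$$
where $t$ depends on the selected entries. This is at most $C$, by \eqref{eq:phi} and \eqref{eq:intPsi}. By Hoeffding's inequality on each half row, the first regularity condition fails on a set of measure at most $Ce^{-cN}$. By a union bound, the second fails on a set of measure at most $CN\tau$.
\end{proof}

\noindent{\bf $\bullet$ The measure $\nu$.} A family of $n$ of the $mN$ vectors $u_{kj}$ is linearly independent exactly when the $r$ omitted entries lie in distinct rows and the remaining rows form a basis $B$. Complementary minors of an orthogonal matrix have the same absolute value. Applying this to $H\oplus H^\perp$ and then to $E\oplus E^\perp$, we find that the determinant of the family is $\pm N^{-r/2}\Delta_B$. So the cone from the origin over a simplex with these vertices, taken with any signs, has volume
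\begin{equation}\label{eq:simplex}
N^{-r/2}\Delta_B/n!\,.
\end{equation}

We need explicit triangulations of the facets $G_v$. For $b\in\R^m$ and a basis $B$, let $b^B$ be the vector of $b+E$ that vanishes on $B$. Call $b$ {\it generic} if $b^B_i\ne0$ for all bases $B$ and all $i\notin B$. Generic vectors are dense.

For such a $b$ and small $\eta>0$, consider the parallel section $\{x\in[-1,1]^{m\times N}:s(x)\in E+\eta b\}$. Its vertices are the points with $s(x)=s+\eta b^B$, where $B$ is a basis and $s\in\Lambda_B$, that have one free entry in each row $i\notin B$ and no other free entry. We give such a vertex the {\it label} $(s,B)$. Its normal cone is simplicial, and is contained in the normal cone of $P$ at its limit as $\eta\to0$, which is a vertex of type $s$. These cones tile $H$. We thus obtain a triangulation of every $G_v$, which we call the {\it $b$-triangulation}.

Define $\sigma=\sigma(s,B,b)\in[-\frac12,\frac12]^m$ by
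$$\sigma_i=0\ \text{ for }i\in B,\qquad\sigma_i=\lfloor s_i+\eta b_i^B\rfloor+\tfrac12-s_i\ \text{ for }i\notin B.$$
This vector does not depend on the small number $\eta$, and it is $\Lambda$-periodic in $s$. In a simplex with label $(s,B)$,
\begin{equation}\label{eq:count}
\#\{j:u_{ij}\text{ is a vertex}\}-\#\{j:-u_{ij}\text{ is a vertex}\}=2(s_i+\sigma_i).
\end{equation}
Put $\rho_k(t)=2^{-k}\binom k{k/2+t}$, which is zero for $|t|>k/2$. We count the choices of free entries and of signs, and use \eqref{eq:simplex}. The cones over the simplices with label $(s,B)$ then have total volume $\frac{2^n}{n!}W(s,B,b)$, where
$$W(s,B,b)=N^{r/2}\Delta_B\prod_{i\in B}\rho_N(s_i)\prod_{i\notin B}\rho_{N-1}(s_i+\sigma_i).$$

The relative entropy of a coin of bias $\frac12+p$ with respect to a fair coin lies between $2p^2$ and $(4\log2)p^2$. Stirling's formula therefore gives $ck^{-1/2}e^{-2.8t^2/k}\le\rho_k(t)\le Ck^{-1/2}e^{-t^2/k}$ for $|t|\le k/2$. Hence
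\begin{equation}\label{eq:Wbounds}
cN^{-d/2}e^{-3|s|^2/N}\le W(s,B,b)\le CN^{-d/2}e^{-|s|^2/N}\qquad\text{whenever }W(s,B,b)\ne0.
\end{equation}
By the de Moivre--Laplace theorem, uniformly in $b$ and for $s/\sqrt N$ in a bounded set,
\begin{equation}\label{eq:Wlim}
W(s,B,b)=(2/\pi)^{m/2}N^{-d/2}\Delta_B\,e^{-2|s|^2/N}\,(1+o(1)).
\end{equation}
Riemann sums over the lattices $\Lambda_B$ now give
\begin{equation}\label{eq:dualvol}
Z:=\frac{n!}{2^n}|P^\circ|=\sum_{s,B}W(s,B,b)\longrightarrow\Big(\frac2\pi\Big)^{r/2}\sum_B\Delta_B^2=\Big(\frac2\pi\Big)^{r/2}.
\end{equation}

Consider next {\it arbitrary} triangulations of the facets $G_v$, without new vertices. The $\nu$-integral of the piecewise affine interpolant of an invariant speed $f$ can be written as
$$\sum_{i=1}^m\sum_{s\in\cS_i}\omega_i(s)f_i(s),$$
where each simplex gives the fraction $1/n$ of its $\nu$-measure to each of its $n$ vertices.

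\begin{lemma}\label{lem:dual}
For any choice of triangulations and every $s\in\cS_i$,
\begin{equation}\label{eq:omega}
cN^{-d/2}e^{-4|s|^2/N}\le\omega_i(s)\le CN^{-d/2}e^{-|s|^2/N}.
\end{equation}
After rescaling, the measure $\omega_i$ converges weakly to $\frac1m\cN_{1/4}$, whatever triangulations are chosen for each $N$.
\end{lemma}

\begin{proof}
The facets $G_v$ with $v$ of type $s$ have total measure $\nu(s)=Z^{-1}\sum_BW(s,B,b)$, where the sum runs over the bases with $s\in\Lambda_B$. This number is positive, so it obeys bounds of the form \eqref{eq:Wbounds}. By \eqref{eq:Wlim}, the measure with masses $\nu(s)$ converges to $\cN_{1/4}$ after rescaling.

A facet $G_v$ has at most $n+r$ vertices, so a simplex omits at most $r$ of them. Since $\nu(-s)=\nu(s)$,
$$\tfrac2n\,(L+\lfloor s_i\rfloor-r)\,\nu(s)\le\omega_i(s)\le\tfrac2n\,(L+\lfloor s_i\rfloor)\,\nu(s).$$
This proves the convergence, the upper bound, and the lower bound when $s_i\ge-L/2$.

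Let $1-L\le s_i<-L/2$ and let $v$ have type $s$. The triangulation of $G_v$ has at most $(mN)^r$ simplices, and their volumes are comparable by \eqref{eq:simplex}. At least one of them has a vertex of the form $u_{ij}$. So $\omega_i(s)\ge cN^{-r-1}\nu(s)$. This suffices, because $N^{-r-1}\ge e^{-N/16}\ge e^{-|s|^2/N}$ for large $N$.
\end{proof}

\subsection{Positivity of the functional}

An invariant speed $\ell$ is called {\it flat} if each $\ell_i$ is the restriction of an affine function on $E$. We first show that flat speeds are the most favorable ones, and then that $\Phi$ is positive on the nontrivial flat speeds.

\begin{proposition}\label{prop:bend}
Let $N$ be large enough, depending only on $E$. For every invariant speed $f$ there is a flat speed $\ell$ such that $\Phi(f)\ge\Phi(\ell)$, with strict inequality unless $f=\ell$.
\end{proposition}

\begin{proof}
Let $D=\{s\in\cS:|s|_\infty\le N/20\}$. For $z\in E\cap[-L,L]^m$, the cell
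\begin{equation}\label{eq:cell}
\{s\in E:\ \lfloor z_k\rfloor\le s_k\le\lceil z_k\rceil\text{ for all }k\}
\end{equation}
contains $z$ and has its vertices in $\cS$. So $\conv D$ contains every $z\in E$ with $|z|_\infty\le N/20-1$.

Let $\ell_i$ be an affine function which lies above the concave envelope of $f_i|_D$ and touches it at $0$. Put $g_i=\ell_i-f_i$. The convex envelope $\hat g_i$ of $g_i|_D$, defined on $\conv D$, satisfies
$$\hat g_i\ge0,\qquad\hat g_i(0)=0,\qquad g_i\ge\hat g_i\ \text{ on }D.$$
Let $\check g_i$ be the convex envelope on the facet $F_i$ of the values $g_i(s(v))$ at its vertices. Since $\ell^+$ is affine on $F_i$, we have $f^+=\ell^+-\check g_i$ there.

Choose triangulations of the facets $G_v$ on which the interpolant of $\ell$ equals $\ell^-$, and let $\omega_i$ be the corresponding weights. Bounding $f^-$ by the interpolant of $f$, we get
\begin{equation}\label{eq:gap}
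\Phi(f)-\Phi(\ell)\ge\sum_{i=1}^m\Big[\sum_{s\in\cS_i}\omega_i(s)g_i(s)-\int\check g_i\,d\mu_i\Big].
\end{equation}
We show that the $i$-th bracket is positive unless $g_i=0$. Fix $i$ and drop it from $g,\hat g,\check g,\omega$. With $g_\pm=\max(\pm g,0)$, put
$$a=\sum_{s\in\cS_i}\omega(s)g_+(s),\qquad\theta=\max_{\cS_i}g_-,$$
and let $s^*\in\cS_i$ be a point where this maximum is attained. Since $g\ge0$ on $D$, \eqref{eq:omega} gives
\begin{equation}\label{eq:lower}
\sum_s\omega(s)g(s)\ge a-Ce^{-cN}\theta .
\end{equation}

\smallskip
\noindent{\bf $\bullet$ Step 1: Decomposing a point of $F_i$ into vertices of given types.}
For $x\in F_i$, let $\Sigma_{kj}$ be the sum of the $j$ largest of the numbers $\frac12(1+x_{k1}),\dots,\frac12(1+x_{kN})$. Let $S$ be a random element of $\cS_i$ such that
\begin{equation}\label{eq:major}
\Ex S=s(x),\qquad\Sigma_{kj}\le\Ex\min(j,L+S_k)\quad\text{for all $k$ and }1\le j\le N.
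\end{equation}
We claim that $\check g(x)\le\Ex g(S)$.

The point $z=\Ex\,v(S)$ lies in $F_i$ and has nonincreasing rows, and its partial sums analogous to $\Sigma_{kj}$ are $\Ex\min(j,L+S_k)$. So each row of $x$ is majorized by the same row of $z$. In row $i$ this remains true after deleting the maximal entries $x_{i1}=z_{i1}=1$. A vector majorized by another is a convex combination of the permutations of the latter \cite[Chapter 2]{MOA}. Hence $x$ is a convex combination of images of $z$ under permutations within the rows that fix the position $(i,1)$. These permutations preserve the convex function $\check g$. Therefore $\check g(x)\le\check g(z)\le\Ex g(S)$.

\smallskip
\noindent{\bf $\bullet$ Step 2: The bad points.}
Let $R\ge1$ be a constant, fixed below. Call $x\in F_i$ {\it good} if it is regular and $|s(x)|\le R\sqrt N$, and {\it bad} otherwise.

For any $x\in F_i$, take $S$ with mean $s(x)$ supported on the vertices of the cell \eqref{eq:cell} of $z=s(x)$. These vertices belong to $\cS_i$. The function $s\mapsto\min(j,L+s_k)$ is affine on the cell, so its expectation is $\min(j,L+s_k(x))\ge\Sigma_{kj}$. By Step 1,
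$$\check g(x)\le\sum_{s\in\cS_i,\ |s-s(x)|_\infty\le1}g_+(s).$$
We now check that
\begin{equation}\label{eq:badmass}
\mu_i\{x\text{ bad}:\ |s(x)-s|_\infty\le1\}\le\tfrac16\,\omega(s)\qquad\text{for all }s\in\cS_i.
\end{equation}
By \eqref{eq:pi} and $|s|\le CN$, the left side is at most $CN^{-d/2}e^{-5|s|^2/N}$. By \eqref{eq:omega}, this is at most $Ce^{-|s|^2/N}\omega(s)$. So we can fix $R$, depending only on $E$, such that \eqref{eq:badmass} holds for $|s|\ge\frac12R\sqrt N$. By Lemma \ref{lem:primal} we may also require that the good points have measure at least $\frac1{2m}$.

If $|s|<\frac12R\sqrt N$, none of the points $x$ in \eqref{eq:badmass} is regular. Their measure is at most $CN^{-m}$, whereas $\omega(s)\ge cN^{-d/2}$. This proves \eqref{eq:badmass} for large $N$, and consequently
\begin{equation}\label{eq:bad}
\int_{\rm bad}\check g\,d\mu_i\le\frac a6 .
\end{equation}

\smallskip
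\noindent{\bf $\bullet$ Step 3: The good points.}
Put $\eps=\tau$ if $\theta>0$ and $\eps=0$ otherwise. For a good point $x$ set
$$\tilde s(x)=\frac{s(x)-\eps s^*}{1-\eps}.$$
Then $|\tilde s(x)-s(x)|\le1$, so $\tilde s(x)\in\conv D$. Choose a probability on $D$ with mean $\tilde s(x)$ under which $g$ has expectation $\hat g(\tilde s(x))$. Let $S$ follow this law with probability $1-\eps$, and let $S=s^*$ with probability $\eps$. Then $\Ex S=s(x)$.

To verify the rest of \eqref{eq:major}, fix a row $k$ and put $Y=L+S_k$. Let $\kappa=1$ if $k=i$ and $\kappa=0$ otherwise. We always have $\kappa\le Y\le N$, and $0.45N\le Y\le0.55N$ with probability at least $1-\tau$. We use the regularity of $x$ in three ranges of $j$.
\begin{itemize}
\item If $j\le0.45N$, then $\Ex\min(j,Y)\ge j-\tau(j-\kappa)\ge\Sigma_{kj}$.
\item If $j\ge0.55N$, then $\Ex\min(j,Y)\ge\Ex Y-\tau(N-j)=\Sigma_{kN}-\tau(N-j)\ge\Sigma_{kj}$.
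\item Otherwise $\Ex\min(j,Y)\ge0.45(1-\tau)N$. The positive entries of row $k$ have sum $\frac12\sum_{l}|x_{kl}|+s_k(x)\le0.3N+R\sqrt N$. So $\Sigma_{kj}\le\frac12(j+0.3N+R\sqrt N)\le0.425N+R\sqrt N$, which is smaller for large $N$.
\end{itemize}
Step 1 now gives
\begin{equation}\label{eq:good}
\check g(x)\le\hat g(\tilde s(x))-\tau\theta\qquad\text{for every good }x.
\end{equation}

\smallskip
\noindent{\bf $\bullet$ Step 4: Comparison of the two Gaussian limits.}
We claim that, for $N$ larger than a number depending only on $E$,
\begin{equation}\label{eq:gauss}
\int_{\rm good}\hat g(\tilde s(x))\,d\mu_i(x)\le\frac23\sum_{s\in\cS,\ |s|\le4R\sqrt N}\omega(s)\hat g(s)\le\frac23\,a .
\end{equation}
The second inequality holds because $\hat g\le g$ on $D$. Suppose that the first fails along a sequence $N\to\infty$, for some speeds and triangulations. The left side is then positive, and we normalize it to be $1$.

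The functions $G_N(z)=\hat g(\sqrt Nz)$ are convex and nonnegative on $\{|z|\le4R\}$, and they vanish at $0$. Their integrals over this ball against the rescaled $\omega$ are at most $3/2$. Choose finitely many small open balls in $\{|z|<4R\}$ such that any set meeting all of them has a convex hull containing $\{|z|\le3R\}$. By Lemma \ref{lem:dual} each small ball has rescaled $\omega$-measure at least $c$, so it contains a point where $G_N\le C$. Hence $0\le G_N\le C$ on $\{|z|\le3R\}$.

A subsequence therefore converges uniformly on $\{|z|\le2R\}$ to a convex function $G\ge0$ with $G(0)=0$. Such a function satisfies $G(z)\le G(\sqrt3z)/\sqrt3$. By Lemmas \ref{lem:primal} and \ref{lem:dual},
$$1\le\frac1m\int_{|z|\le R}G\,d\cN_{1/12}\le\frac1{\sqrt3}\cdot\frac1m\int_{|z|\le\sqrt3R}G\,d\cN_{1/4}\le\frac1{\sqrt3}\cdot\frac32<1,$$
which is absurd.

\smallskip
\noindent{\bf $\bullet$ Step 5: Conclusion.}
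By \eqref{eq:lower}, \eqref{eq:bad}, \eqref{eq:good} and \eqref{eq:gauss}, the $i$-th bracket in \eqref{eq:gap} is at least
$$\frac a6+\Big(\frac{\tau}{2m}-Ce^{-cN}\Big)\theta .$$
For large $N$ this is positive unless $a=\theta=0$, that is, unless $g=0$.
\end{proof}

\begin{proposition}\label{prop:tilt}
Let $N$ be large enough, depending only on $E$. Then $\Phi(\ell)>0$ for every nontrivial flat speed $\ell$.
\end{proposition}

\begin{proof}
Write $\ell_i(s)=\alpha_i+\lambda_i(s)$ with $\lambda_i$ linear, and define $T:H\to\R^{m\times N}$ by $(Tx)_{ij}=\alpha_ix_{ij}+\lambda_i(s(x))$. Then $\ell(v,\pm u_{ij})=\pm(Tv)_{ij}$. The component of $T$ in $H$ defines a trivial speed, which we subtract. The component of $Tx$ in $H^\perp$ depends only on $s(Tx)$, hence only on $s(x)$. By homogeneity we may therefore assume that
$$\ell_i(s)=\frac1L(\beta s)_i,\qquad\text{where $\beta:E\to E^\perp$ is linear and }\|\beta\|=1.$$
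All the estimates below are uniform in $\beta$.

\smallskip
\noindent{\bf $\bullet$ Step 1: The volume of $P$ is almost stationary.}
We use \eqref{eq:pi}, symmetrize under $s\mapsto-s$, and note that $\varphi_N'(t)=\varphi_{N-1}(t+\frac12)-\varphi_{N-1}(t-\frac12)$. This gives
$$n\int\ell^+d\mu=n\sum_i\int\ell_i\,d\pi_i=-\frac{\int_E\langle\nabla\Psi(s),\beta s\rangle\,ds}{\int_E\Psi}.$$
The Fourier transform of $\Psi$ is $\chi^N$, where $\chi(\zeta)=\prod_k\frac{\sin(\zeta_k/2)}{\zeta_k/2}$. Let $\beta^*:E^\perp\to E$ be the adjoint of $\beta$. The shear $s+\zeta\mapsto s-t\beta s+\zeta$ of $E\oplus E^\perp$ has determinant $1$, so Fourier inversion yields
$$\int_E\Psi(s-t\beta s)\,ds=(2\pi)^{-r}\int_{E^\perp}\chi^N(\zeta+t\beta^*\zeta)\,d\zeta .$$
Differentiating at $t=0$,
$$-\int_E\langle\nabla\Psi(s),\beta s\rangle\,ds=(2\pi)^{-r}N\int_{E^\perp}\chi^{N-1}(\zeta)\,\langle\nabla\chi(\zeta),\beta^*\zeta\rangle\,d\zeta .$$

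For $|\zeta|\ge1$ we have $|\chi|\le\min(1-c,C/|\zeta|)$, and $\nabla\chi$ is bounded. So this region contributes $O(e^{-cN})$. For $|\zeta|\le1$ we have $0<\chi\le e^{-c|\zeta|^2}$ and $\nabla\chi=-\zeta/12+O(|\zeta|^3)$. Since $\langle\zeta,\beta^*\zeta\rangle=0$, the integrand is $O(|\zeta|^4e^{-cN|\zeta|^2})$ there. The right side is thus $O(N^{-1-r/2})$, and by \eqref{eq:intPsi},
\begin{equation}\label{eq:primaltilt}
n\int\ell^+d\mu=O(N^{-1}).
\end{equation}

\smallskip
\noindent{\bf $\bullet$ Step 2: The volume of $P^\circ$ has a corner.}
For each $s\in\cS$ we shall choose a generic vector $b(s)$, and use the $b(s)$-triangulation on the facets $G_v$ with $v$ of type $s$. By \eqref{eq:count} and $\langle s,\beta s\rangle=0$, the values of $\ell$ at the $n$ vertices of a simplex with label $(s,B)$ add up to $\frac2L\langle\sigma,\beta s\rangle$. Therefore
\begin{equation}\label{eq:dualtilt}
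n\int\ell^-d\nu\le\frac2{LZ}\sum_B\ \sum_{s\in\Lambda_B\cap\cS}W(s,B,b(s))\,\langle\sigma(s,B,b(s)),\beta s\rangle .
\end{equation}

For all $s\notin\Lambda$ take one and the same generic vector. Then $\sigma$ is constant on each of the finitely many cosets of $\Lambda$ in $\Lambda_B\setminus\Lambda$. By \eqref{eq:Wbounds} and \eqref{eq:Wlim}, the sum over such a coset is
$$\sqrt N\Big(\mathrm{const}\int_E\langle\sigma,\beta z\rangle e^{-2|z|^2}dz+o(1)\Big)=o(\sqrt N),$$
because the integrand is odd.

A point $s\in\Lambda$ belongs to every $\Lambda_B$, and $\sigma_i(s,B,b)=\frac12\sgn b_i^B$. For a set $J$ of $d+1$ rows, Cramer's rule gives a vector $w^J\in E^\perp$ supported on $J$, with $|w_i^J|=\Delta_{J\setminus\{i\}}$ for $i\in J$. These vectors span $E^\perp$. If $B=J\setminus\{i\}$ is a basis, then $\langle w^J,b\rangle=\langle w^J,b^B\rangle=w_i^Jb_i^B$. Hence
\begin{equation}\label{eq:fiber}
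\sum_B\Delta_B\,\sigma(s,B,b)=\frac12\sum_J\sgn\langle w^J,b\rangle\ w^J\qquad(s\in\Lambda).
\end{equation}
We take $b(s)$ generic and so close to $-\beta s$ that $\langle w^J,b(s)\rangle$ and $\langle w^J,\beta s\rangle$ have opposite signs whenever the latter is nonzero. Then
$$\sum_B\Delta_B\langle\sigma(s,B,b(s)),\beta s\rangle=-\frac12\sum_J|\langle w^J,\beta s\rangle|\le-c\,|\beta s|.$$
The lattice $\Lambda$ has full rank in $E$. By \eqref{eq:Wbounds} and \eqref{eq:Wlim}, its contribution to the double sum in \eqref{eq:dualtilt} is at most
$$-\sqrt N\Big(c\int_E|\beta z|\,e^{-2|z|^2}dz+o(1)\Big),$$
and the integral is bounded below since $\|\beta\|=1$. With \eqref{eq:dualvol}, we obtain $n\int\ell^-d\nu\le-cN^{-1/2}$. Together with \eqref{eq:primaltilt}, this gives $n\Phi(\ell)\ge cN^{-1/2}-CN^{-1}>0$.
\end{proof}

\subsection{Proof of Theorems \ref{th:sections} and \ref{th:univ}}

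\noindent{\bf $\bullet$ Theorem \ref{th:sections}.}
The sign matrices with $s(x)=0$ span the kernel of $s$, as one sees by exchanging two opposite entries of a row. Every point of $\Lambda\cap[-L,L]^m$ is the type of a sign matrix, and these points span $E$ for large $N$. So $H$ is spanned by sign matrices, and $P$ is rigid by Lemma \ref{lem:rigid}.

Let $f$ be a nontrivial invariant speed, and let $\ell$ be given by Proposition \ref{prop:bend}. If $\ell$ is trivial, then $f\ne\ell$ and $\Phi(f)>\Phi(\ell)=0$. Otherwise $\Phi(f)\ge\Phi(\ell)>0$ by Proposition \ref{prop:tilt}. Lemma \ref{lem:sym} and Theorem \ref{th:crit} show that $P$ is a sharp local minimizer. Finally, Lemma \ref{lem:primal} and \eqref{eq:dualvol} give $M(P)\sim\frac{4^n}{n!}(12/\pi^2)^{r/2}$.\qed

\medskip
\noindent{\bf $\bullet$ Theorem \ref{th:univ}(i).}
We may assume that the given polytope $\Pi$ has full dimension in $\R^k$, with $k\ge1$. Write
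$$\Pi=\{z:\ p_i(z,1)\ge0\text{ for }1\le i\le m-1\},$$
where the $p_i$ are rational linear forms on $\R^k\times\R$, scaled so that $p_i(z,1)\le1$ on $\Pi$. Put $p_m(z,t)=t$. Since $\Pi$ is bounded, $p=(p_1,\dots,p_m)$ is injective and $m\ge k+2$. So Theorem \ref{th:sections} applies to the image $E$ of $p$.

Consider the face of $P_N(E)$ on which $x_{m1}=1$, the columns $2,\dots,L+1$ have all entries $1$, and the last $L-1$ columns have all entries $-1$. On this face $s_i(x)=\frac12(1+x_{i1})$. The face is therefore affinely isomorphic to
$$\{s\in E\cap[0,1]^m:\ s_m=1\}=p(\Pi\times\{1\}),$$
and hence to $\Pi$.\qed

\medskip
\noindent{\bf $\bullet$ Theorem \ref{th:univ}(ii).}
Write $K=\{z:|p_i(z)|\le1\text{ for }1\le i\le m\}$ with rational linear forms $p_i$, repeating one of them if necessary so that $m>d$. Let $E$ be the image of $p=(p_1,\dots,p_m)$, so that $K$ is linearly isomorphic to $Q^m\cap E$. Let $P=P_N(E)$ be given by Theorem \ref{th:sections}, and let $V\subset H$ be the space of matrices with constant rows. Then $P\cap V$ is a copy of $Q^m\cap E$. The orthogonal projection on $V$ replaces each entry by the mean of its row, so it maps $P$ onto $P\cap V$.

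For the last assertion, consider the isomorphism
$$x\longmapsto\Big(\tfrac1Ls(x),\ \big(\tfrac12(x_{ij}-x_{i1})\big)_{1\le i\le m,\ 2\le j\le N}\Big)$$
from $H$ onto $E\times\R^{n-d}$. It has norm at most $1$ for the supremum norms. An entry of row $i$ differs from the mean of this row by at most $2\max_j|x_{ij}-x_{i1}|$, so the inverse has norm at most $5$.\qed

\section{The 4-dimensional case}\label{sect:four}

\subsection{Computation of the functional}

The vertices of $P_*$ are the $14$ sign vectors other than $\pm(1,1,1,1)$. We write $\Sigma(x)=x_1+\dots+x_4$. There are six vertices with $\Sigma=0$ and eight with $\Sigma=\pm2$. The vertices of $P_*^\circ$ are $\pm e_1,\dots,\pm e_4$ and $\pm z$, where $z=\frac12(1,1,1,1)$.

Let $\Gamma$ be generated by $-I$ and the permutations of the coordinates. An invariant speed is given by four numbers: the values $f(v,e_1)$ for $\Sigma(v)=2,0,-2$, and the value $f(v,z)$. The trivial speed $\alpha\langle v,u\rangle+\alpha'\Sigma(v)\Sigma(u)$ is invariant and equals $\alpha+\alpha'\Sigma(v)$ at $(v,e_1)$. After subtracting such a speed, we have
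$$f(v,e_1)=0\ \text{ if }\Sigma(v)=\pm2,\qquad f(v,e_1)=p\ \text{ if }\Sigma(v)=0,\qquad f(v,z)=q.$$

\begin{proposition}\label{prop:four}
We have $|P_*|=\frac{44}3$ and $|P_*^\circ|=\frac34$. For the speed above,
$$\Phi(f)\ge\Big[\max\Big(\frac p2,\frac{3p}{22}\Big)-\frac p3\Big]+\Big[\frac q{11}-\min\Big(\frac q{18},\frac q6\Big)\Big].$$
\end{proposition}

\begin{proof}
{\bf $\bullet$ The facets of $P_*$.} Each of the two removed corners has volume $2^4/4!$, so $|P_*|=\frac{44}3$. The facet $\{x_1=1\}$ is a $3$-cube with one corner removed. Its volume is $\frac{20}3$, and the cone over it has volume $\frac53$. So the eight facets of this kind carry $\frac{10}{11}$ of $\mu$. The two remaining facets are tetrahedra. They carry $\frac1{11}$ of $\mu$, and $f^+=q$ on them.

We subdivide the facet $\{x_1=1\}$ in two ways. First, the hyperplane $\Sigma=0$ cuts it into a centrally symmetric octahedron and a tetrahedron, of relative volumes $\frac45$ and $\frac15$. The interpolant of $f$ is $p\,(1-|\Sigma|/2)$, and its mean is $\frac45\cdot\frac p2+\frac15\cdot\frac{3p}4=\frac{11p}{20}$.

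Second, we cut off the corner tetrahedra at the three vertices with $\Sigma=0$. Each has relative volume $\frac15$, and the interpolant has mean $\frac p4$ on it. The interpolant vanishes on the remaining tetrahedron, so its mean on the facet is $\frac{3p}{20}$. Hence
$$\int f^+d\mu\ge\max\Big(\frac p2,\frac{3p}{22}\Big)+\frac q{11}.$$

\noindent{\bf $\bullet$ The facets of $P_*^\circ$.} If $\Sigma(v)=0$, then $G_v=\conv\{v_ie_i\}$ is a simplex. The cone over it has volume $\frac1{24}$, and $f^-=p$ on it.

If $v=(1,1,1,-1)$, then $G_v=\conv\{e_1,e_2,e_3,-e_4,z\}$. Since $e_1+e_2+e_3=2z+(-e_4)$, this is a bipyramid over the triangle $e_1e_2e_3$, with apexes $-e_4$ and $z$. The cones over its two halves have volumes $\frac1{24}$ and $\frac1{48}$. Therefore $|P_*^\circ|=\frac6{24}+\frac8{16}=\frac34$, and the eight bipyramids carry $\frac23$ of $\nu$.

On this bipyramid, $f$ equals $q$ at $z$ and vanishes at the other vertices. For the subdivision into two halves, the interpolant has mean $\frac13\cdot\frac q4$. For the subdivision into three tetrahedra around the axis, it has mean $\frac q4$. Hence
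$$\int f^-d\nu\le\frac p3+\min\Big(\frac q{18},\frac q6\Big),$$
and the result follows.
\end{proof}

\subsection{Proof of Theorem \ref{th:four}}

\noindent{\bf $\bullet$ Step 1: Dimension four.}
The polytope $P_*$ is linearly isomorphic to the section of $Q^5$ by the hyperplane $x_1+x_2+x_3+x_4=2x_5$. The four vertices with $\Sigma=2$ are linearly independent and correspond to sign vectors of $\R^5$. By Lemma \ref{lem:rigid}, $P_*$ is rigid, and so is each product $P_*\times Q^k$.

Since $\frac3{22}<\frac13<\frac12$ and $\frac1{18}<\frac1{11}<\frac16$, Proposition \ref{prop:four} gives $\Phi(f)>0$ unless $p=q=0$. By Lemma \ref{lem:sym}, $\Phi$ is positive on all nontrivial speeds. By Theorem \ref{th:crit}, $P_*$ is a sharp local minimizer. Moreover $M(P_*)=11=\frac{33}{32}M(Q^4)$.

\medskip
\noindent{\bf $\bullet$ Step 2: Prisms.}
Suppose that $\Phi$ is positive on the nontrivial speeds of $P=P_*\times Q^{n-4}$. Let $P'=P\times[-1,1]$, with functional $\Phi'$, and let $e=e_{n+1}$. A speed $f'$ of $P'$ that is invariant under the reflection in $e^\perp$ has the form
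$$f'(v\pm e,u)=f(v,u),\qquad f'(v\pm e,\pm e)=g(v).$$
Here $f$ is a speed of $P$ and $g$ is an even function on the vertices of $P$. We also regard $g$ as a speed of $P$ that does not depend on $u$.

The facets $F_u\times[-1,1]$ carry the fraction $\frac n{n+1}$ of the cone measure of $P'$, and $f'^+(x+te)\ge f^+(x)$ on them. On the two other facets we use that $0$ is the midpoint of $v$ and $-v$. This gives
$$f'^+(tx\pm e)\ge t\,g^+(x)+(1-t)\max g\qquad(x\in\partial P,\ 0\le t\le1),$$
and the mean of $t$ over $P$ is $\frac n{n+1}$. The facets of the polar of $P'$ are the pyramids $\conv(G_v\cup\{\pm e\})$. On them
$$f'^-(ty\pm(1-t)e)\le tf^-(y)+(1-t)g(v)\qquad(y\in G_v),$$
and again the mean of $t$ is $\frac n{n+1}$. Altogether,
$$\Phi'(f')\ge\frac n{n+1}\Phi(f)+\frac n{(n+1)^2}\Phi(g)+\frac1{(n+1)^2}\Big(\max g-\sum_v\nu(G_v)g(v)\Big).$$
The three terms are nonnegative. They all vanish only if $f$ is trivial and $g$ is constant, and then $f'$ is trivial. Lemma \ref{lem:sym} completes the induction, and Theorem \ref{th:crit} applies in every dimension. Finally $M(P')=\frac4{n+1}M(P)$, so the ratio $\frac{33}{32}$ is preserved.\qed

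\begin{remark}\label{rem:three}
A polytope that is a sharp local minimizer must be rigid. Indeed, the speeds with affine envelopes form a vector space on which $\Phi$ is linear, so by Theorem \ref{th:crit} they are all trivial.

Such a speed is given by one vector for each pair of opposite vertices and one for each pair of opposite facets, subject to one equation for each pair of opposite incidences. For a $3$-polytope with $n_0$ vertices, $n_1$ edges and $n_2$ facets, these speeds therefore form a space of dimension at least $\frac32(n_0+n_2)-n_1=\frac12(n_0+n_2)+2$. Rigidity bounds this by $9$, so $n_0=6$ or $n_2=6$. The polytope is then a linear image of the octahedron or of the cube. In the plane the same count leaves only parallelograms. These bodies are global minimizers, by \cite{IS} and Mahler's theorem. So four is the least dimension in which a polytope can be a non-global sharp local minimizer.
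\end{remark}

\end{document}
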